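# True Tree Selection: Optimal Sequence Lengths for Every List When Edges Are Short and Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Warnow, Moret and St. John showed that the true phylogeny on $n$ taxa can be selected from a list of candidates using sequences of length polynomial in $n$, without knowing the parameters of the General Markov model. We give a parameter-free method whose requirement is governed by the list. Throughout, trees are binary, edge weights lie in a fixed interval, and state frequencies are bounded below.

Suppose that the edges are *mixing* and *short*: the nontrivial singular values of the normalized substitution matrices lie in a fixed closed subinterval of $(1/\sqrt2,1)$. Once the sequence length $k$ exceeds a constant, the method prefers the true tree to a candidate $d$ tree-bisection-and-reconnection moves away except with probability $e^{-\Omega(kd)}$. Together with a lower bound for the Jukes–Cantor model, this determines the optimal length for every list fixed in advance, up to a constant factor. For $m$ candidates and constant error probability, that length is $O(\log\min\{m,n\})$. A variant handles lists that omit the true tree.

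With mixing edges that need not be short, a constant number of sites selects among exponentially many fixed candidates, provided the false ones are $\Omega(n)$ moves from the truth. With neither assumption, the method retains the polynomial guarantee.

## 1 Introduction

A phylogenetic analysis often ends with a choice among several trees, obtained from different methods, settings or genes. Warnow, Moret and St. John [21] formalized this choice as True Tree Selection. Their main theorem is that the *Short Quartet Support* (SQS) method is *absolute fast-converging*. It is told nothing about the model, yet it picks the true tree with high probability from $n^{O(g)}$ sites, where $g$ bounds the edge weights. This guarantee is the same for two candidates as for all trees, and the same whether the candidates are nearly equal or unrelated.

Later work lowered the length needed to build a tree from scratch. When edges are shorter than the Kesten–Stigum bound, Mossel [11] and Daskalakis, Mossel and Roch [4] obtained length $O(\log n)$ for symmetric models, on balanced trees and with discretized weights respectively. Refinements and extensions to reversible models appear in [10, 12, 15]. Steel, Székely and Mossel [20] showed that $\Omega(\log n)$ sites are needed even to test one tree against all alternatives.

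Two results come closer to our question.

- Steel and Székely [19] showed that, in the two-state symmetric model with suitably restricted substitution probabilities, a constant number of sites distinguishes between *two* candidates. Repeating their test handles $m$ candidates with $O(\log m)$ sites in that model.
- Roch and Sly [16, Lemma 1] considered two *fully specified* symmetric models with discretized weights below the Kesten–Stigum bound. They showed that these can be distinguished with an error exponent proportional to $k$ times a rearrangement distance between them.

In True Tree Selection, however, a candidate is only a topology, and each edge carries its own unknown matrix.

In this paper we describe a method, *Conflict Quartet Support* (CQS), for that setting. When edges are short and mixing, its error exponent is proportional to $k$ times the tree-bisection-and-reconnection (TBR) distance between the two topologies. It follows that the length needed for a fixed list is determined, up to a constant factor, by how many candidates lie in each TBR ball. To our knowledge, neither this characterization nor any bound independent of $n$ was known for the General Markov model. We also treat long mixing edges, and, for short mixing edges, lists that omit the true tree. Without the short and mixing assumptions, CQS keeps the guarantee of SQS. It runs in time $O(mnk\log k)$, whereas SQS examines $\Theta(n^4)$ quartets for each candidate.

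Several ingredients come from earlier work.

- Recursive estimation of ancestral states is due in this context to Mossel [11]. Comparing two trees through their common subtrees appears in [16, 20].
- Determinants serve as distances in [6, 18], and we align estimates by the Procrustes rotation [17].
- Our combinatorial lemma builds on the partition argument of Jones, Kelk and Stougie [8] and on the leg-disjoint quartets of Deen et al. [5].

The main new tools are an ancestral estimator that learns the unknown matrices implicitly from constantly many sites, and a quartet statistic whose mean is nonpositive on false quartets at every sample size.

## 2 Basics

### 2.1 The model

Fix the number of states $q\ge2$; for DNA, $q=4$. Trees are unrooted and binary, on the same $n\ge4$ labelled leaves. A General Markov model tree $(T,M)$ has a root vertex, a distribution at the root, and a stochastic matrix $M_e$ on each edge. The $k$ sites evolve independently and identically. The weight of an edge is $\lambda(e)=-\log|\det M_e|$. We write $\pi_v$ for the distribution of the state at a vertex $v$.

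**Definition 1.** *$GM_{f,g,\eta}$ consists of the model trees with $0<f\le\lambda(e)\le g$ on every edge and $\pi_v(s)\ge\eta>0$ for every vertex $v$ and state $s$.*

The bound on frequencies is not stated in [21], but no method is fast-converging without some such condition. Suppose that each edge of a caterpillar resets the state to $A$ with probability $1/2$. Then the far leaves show only $A$ unless $k$ is exponential in $n$.

Let $F_{uv}$ be the joint distribution matrix of the states at $u$ and $v$, and set
$$D_v=\operatorname{diag}(\pi_v),\qquad \Theta_{uv}=D_u^{-1/2}F_{uv}D_v^{-1/2}.$$
The largest singular value of $\Theta_{uv}$ is $1$, with singular vectors $\sqrt{\pi_u}$ and $\sqrt{\pi_v}$. If $w$ lies on the path $uv$, then $\Theta_{uv}=\Theta_{uw}\Theta_{wv}$.

**Definition 2.** *A model tree in $GM_{f,g,\eta}$ is* mixing *if, on every edge $uv$, the second singular value of $\Theta_{uv}$ is at most $1-\eta$. It is* short *if, on every edge, the smallest singular value is at least a fixed number $\sigma>1/\sqrt2$.*

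Mixing holds, for instance, when all entries of all $M_e$ are at least $\eta$. In the Jukes–Cantor model, being short is the Kesten–Stigum condition: substitution probabilities stay below $\frac34(1-1/\sqrt2)\approx0.22$. Neither condition requires reversibility, stationarity or any relation between the matrices on different edges.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $q,f,g,\eta$, and on $\sigma$ when the model is short.

### 2.2 Distances and lists

A *TBR move* deletes an edge, suppresses the vertices of degree two, and rejoins the two components by a new edge. Each end of the new edge subdivides an edge of its component, or is that component's only vertex. The distance $d(T_1,T_2)\le n$ is the least number of moves from $T_1$ to $T_2$.

A *cherry* is a pair of leaves with a common neighbor. An *agreement forest* is a partition of the leaves such that the two trees agree on each part, and the parts span vertex-disjoint subtrees in each tree.

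**Theorem 2.1** (Allen and Steel [1]). *The least number of parts in an agreement forest of $T_1,T_2$ is $d(T_1,T_2)+1$. Collapsing a common cherry to a single leaf preserves $d$.*

We also use two elementary facts.

- **(F1)** The vertex sets of $T_1$ and $T_2$ can be identified, respecting leaf labels, so that at most $6d(T_1,T_2)$ edges of $T_1$ are absent from $T_2$. To see this, reuse the suppressed vertices as the subdividing ones. A move then removes at most three old edges on each side.
- **(F2)** A move destroys at most three cherries: one through the deletion and one through each subdivision.

In True Tree Selection, the input is the set $S$ of leaf sequences generated on an unknown $(T,M)$, together with a list $\mathcal T$ of $m\ge2$ distinct trees. The goal is to return $T$ if $T\in\mathcal T$.

**Definition 3.** *Let $N_r$ be the number of trees $T'\in\mathcal T$ with $1\le d(T,T')\le r$. For $p\ge0$ and $0<\varepsilon\le1/4$, set*
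$$\kappa_p(\mathcal T,T,\varepsilon)=\max_{1\le r\le n,\ N_r\ge1}\ \Big(\frac nr\Big)^p\Big(1+\frac{\log(N_r/\varepsilon)}{r}\Big).$$

## 3 Conflict Quartet Support

CQS compares two candidates at a time, using only the places where they differ.

A *clade* is a component obtained by deleting an edge, rooted at its endpoint of that edge. We name a clade by its root. Given $T_1\ne T_2$, collapse common cherries until none remains. The resulting trees $\bar T_1\neq\bar T_2$ have at least four leaves. These leaves are the roots of disjoint clades that occur, with the same shape, in both $T_1$ and $T_2$.

**Definition 4.** *A* leg *is a path of at most $14$ edges between two distinct leaves of $\bar T_1$. A* conflict *$uv|xy$ is a pair of vertex-disjoint legs $uv$ and $xy$ such that the paths $uv$ and $xy$ meet in $\bar T_2$. We let $\mathcal Q(T_1,T_2)$ be a maximal set of conflicts in which no leaf is used twice, computed as in Lemma 6.1.*

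Next we estimate the sequence at the root of a clade from a *block* of $b$ sites. Write $X_v$ for the sequence at $v$ in this block. Let $U_v$ be the $b\times q$ matrix whose column $s$ is the indicator of $\{i:X_v(i)=s\}$, scaled to unit length; the column is zero if $s$ does not occur. A *frame* is a $b\times q$ matrix of operator norm at most $1$.

**Definition 5.** *At a leaf $v$ of a clade, set $L_v=U_v$. At a vertex $v$ with children $v_1,v_2$, ordered by least leaf label, take an orthogonal matrix $O$ for which $K=L_{v_1}^{\top}L_{v_2}O$ is symmetric positive semidefinite. Set*
$$L_v=(L_{v_1}+L_{v_2}O)(2I+2K)^{-1/2}.$$

The matrix $O$ is obtained, by a fixed rule, from a singular value decomposition of $L_{v_1}^\top L_{v_2}$. Permuting the sites therefore just permutes the rows of $L_v$. By induction the Gram matrix of $L_{v_1}+L_{v_2}O$ is at most $2I+2K$, so every $L_v$ is a frame.

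For frames $L,L'$ with rows $L_i,L_i'$, put $\omega(L,L')=\sum_i\|L_i\|^2\|L'_i\|^2$, which is at most $q$. For clades $u,v$, put $\omega_{uv}=\omega(L_u,L_v)$ and $\delta_{uv}=|\det(L_u^\top L_v)|$. For a quartet $uv|xy$ of disjoint clades, define
$$\Gamma=\delta_{uv}\delta_{xy}-\max\{\delta_{ux}\delta_{vy},\ \delta_{uy}\delta_{vx}\},$$
$$h=(\max\{\Gamma,0\})^2-8q^2\sum_{\{w,w'\}\subset\{u,v,x,y\}}\omega_{ww'}.$$
Here $\Gamma$ is a four-point margin, and the subtracted term pays for sampling noise. We have $1-H\le h\le1$, where $H=1+48q^3$.

**Definition 6.** *A* block length *is a power of two $b\le k$. Divide the sites into $\lfloor k/b\rfloor$ blocks of length $b$, ignoring any remainder. For a set $\mathcal Q$ of quartets, let $\bar h_b(\mathcal Q)$ be the average of $h$ over these blocks and over $\mathcal Q$. The* support *of $T_1$ against $T_2$ is*
$$\operatorname{supp}(T_1,T_2)=\max_b\ \bar h_b(\mathcal Q(T_1,T_2))/b.$$
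*We say that $T_1$* beats *$T_2$ if $\operatorname{supp}(T_1,T_2)>\operatorname{supp}(T_2,T_1)$.*

**Procedure CQS$(\mathcal T,S)$**

- Let the current tree be the first member of $\mathcal T$.
- Examine the other members in turn. Whenever one beats the current tree, make it the current tree.
- Return the current tree.

The procedure uses none of $f,g,\eta,\sigma,\varepsilon$. In running times, a $q\times q$ singular value decomposition counts as one operation.

**Theorem 3.1.** *CQS uses $O(mnk\log k)$ operations. Let $(T,M)\in GM_{f,g,\eta}$, let $T\in\mathcal T$, and let $0<\varepsilon\le1/4$. In each of the following cases, with probability at least $1-\varepsilon$, the tree $T$ beats every other member of $\mathcal T$, and so CQS returns $T$.*

*(a) The model is mixing and short, $\mathcal T$ is fixed in advance, and $k\ge C\kappa_0(\mathcal T,T,\varepsilon)$.*

*(b) The model is mixing, $\mathcal T$ is fixed in advance, and $k\ge C\kappa_p(\mathcal T,T,\varepsilon)$, where $p$ depends only on $q,g,\eta$.*

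*(c) $k\ge Cn^{O(g)}\log(1/\varepsilon)$, where the constant in the exponent depends only on $q$. Here $\mathcal T$ may depend on the sequences.*

Part (c) is the guarantee of SQS. Part (a) cannot be improved for any list, even by a method that knows the matrices.

**Theorem 3.2.** *Fix a $q$-state Jukes–Cantor matrix with least entry $a>0$. Place it on every edge, with the uniform root distribution. Let $0<\varepsilon\le1/4$. If some method returns the true tree from $k$ sites with probability at least $1-\varepsilon$ for each choice of $T\in\mathcal T$, then*
$$k\ \ge\ \frac{\max_{T\in\mathcal T}\kappa_0(\mathcal T,T,\varepsilon)}{1+12\log(1/a)}.$$

Thus, for any class of short mixing models as in Definition 2 that contains such a Jukes–Cantor model, the optimal length for $\mathcal T$ is $\Theta(\max_{T\in\mathcal T}\kappa_0(\mathcal T,T,\varepsilon))$. The proofs are in Section 6.

## 4 Applications of CQS

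### 4.1 Small lists and separated lists

**Corollary 4.1.** *Let $(T,M)\in GM_{f,g,\eta}$ be mixing, and let $\mathcal T\ni T$ be fixed in advance. The following lengths suffice for CQS to err with probability at most $\varepsilon\le 1/4$.*

1. *$O(\log(\min\{m,n\}/\varepsilon))$, if the model is short.*
2. *$O(1+r^{-1}\log(m/\varepsilon))$, if the model is short and all false candidates are at distance at least $r$ from $T$.*
3. *A constant depending only on $q,f,g,\eta,\tau$, if all false candidates are at distance at least $\tau n$ from $T$, $m\le e^n$ and $\varepsilon\ge e^{-n}$.*

*Proof.* We have $N_r\le m$. Since a tree has $O(n^3)$ TBR neighbors, also $N_r\le n^{O(r)}$. Substitute in Definition 3 and apply Theorem 3.1(a) or (b). ∎

### 4.2 Two-phase methods

The methods of [21] first build a list from the data and then select from it. The event in Theorem 3.1 is inherited by every sublist containing $T$, however that sublist is chosen. Apply part (a) to the list of all trees. It follows that, for short mixing models, $O(\log(n/\varepsilon))$ sites suffice for the selection phase even when it reuses the sites of the first phase. If the list is built from other sites, Corollary 4.1 applies to that list directly.

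### 4.3 When the true tree is missing

The first phase may produce only an approximation of $T$. For this case we use a rule of the kind introduced by Birgé [2]. For $T_1\in\mathcal T$, let $\Delta(T_1)$ be the largest value of $|\mathcal Q(T_1,T_2)|$ over the other members $T_2$ that $T_1$ does not beat, or $0$ if there are none. The procedure CQS\* returns a tree minimizing $\Delta$. It is parameter-free and uses $O(m^2nk\log k)$ operations.

**Theorem 4.1.** *Let $(T,M)\in GM_{f,g,\eta}$ be mixing and short, let $k\ge C$, and let $0<\varepsilon\le1/4$. Let $\mathcal T$ be any list fixed in advance. With probability at least $1-\varepsilon$, the output $\hat T$ of CQS\* satisfies*
$$d(\hat T,T)\le C\Big(\min_{T_1\in\mathcal T}d(T_1,T)+\frac{\log(m/\varepsilon)}k\Big).$$

## 5 Conclusions

For short mixing edges, the difficulty of True Tree Selection is determined by the TBR geometry of the list, and not knowing the model costs only a constant factor. We have made no attempt to optimize the constants, which are large.

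Neither hypothesis of Theorem 3.1(a) can simply be dropped.

*Short edges.* In the two-state symmetric model with second eigenvalue at most $1/\sqrt2$, the leaves of a complete binary tree become independent of its root in total variation as the height grows [3]. Attach four such trees to a quartet in two different ways. The two site distributions then approach each other, so no bounded length separates the two candidates. A recent preprint [13] gives the same non-reconstruction statement for the four-state Jukes–Cantor model.

*Mixing.* For $q\geq3$, suppose that one state is never entered or left and that the root distribution is uniform. With probability $q^{-k}$ every site shows only that state. The error therefore cannot decay as $e^{-ckd}$ for large $d$.

Two questions remain. What is the optimal length for a given list when edges are long? Theorem 3.1(b) is only an upper bound. And can the smallest singular value in Definition 2 be replaced by the second largest when all edges share a reversible rate matrix?

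## 6 Proofs

We first show that two trees at distance $d$ have $\Theta(d)$ disjoint conflicts. We then bound the mean of $h$ on false and on true quartets, and show that its average concentrates. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value.

### 6.1 Conflicts

**Lemma 6.1.** *Let $d=d(T_1,T_2)\ge1$. Every maximal set $\mathcal Q$ as in Definition 4 satisfies $d/16\le|\mathcal Q|\le Cd$. One such set can be found in time $O(n)$.*

*Proof.* By Theorem 2.1, $d(\bar T_1,\bar T_2)=d$. Under the identification (F1), every conflict has a leg containing one of at most $6d$ edges absent from $\bar T_2$. Each edge lies on boundedly many legs, so $|\mathcal Q|\le Cd$.

For the lower bound, let $W$ be the set of internal vertices of $\bar T_1$ adjacent to no leaf. Its size is the number of cherries minus two. No cherry is common to both trees, so $|W|\le3d$ by (F2).

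Root $\bar T_1$ at an internal vertex. Repeatedly take a lowest vertex whose remaining subtree contains at least $12$ vertices of $W$, remove that vertex, and set the rest of its subtree aside. This removes at most $d/4$ internal vertices and leaves at most $11$ vertices of $W$ in each component. Remove also the neighbors of the $4|\mathcal Q|$ leaves used in $\mathcal Q$. Each removal adds at most two components, so there are at most $1+d/2+8|\mathcal Q|$ components.

We claim that the resulting partition of the leaves is an agreement forest. If not, either the trees resolve some quartet within a part differently, or two parts span intersecting subtrees of $\bar T_2$. In both cases there are disjoint leaf-to-leaf paths $uv$ and $xy$ in $\bar T_1$, each inside a component, whose counterparts meet in $\bar T_2$. Choose such a pair of least total length.

Suppose that an interior vertex of $uv$, other than the neighbors of $u$ and $v$, is adjacent to a leaf $w$. In $\bar T_1$, the paths $uw$ and $wv$ are shorter than $uv$, lie in the same component, and avoid $xy$. In $\bar T_2$ they together cover $uv$, so one of them meets $xy$. This contradicts minimality.

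Hence $uv$ has at most $2+11$ interior vertices and is a leg. The same holds for $xy$. The four leaves are unused, because their neighbors were not removed. This contradicts the maximality of $\mathcal Q$ and proves the claim. Theorem 2.1 now gives $d\le d/2+8|\mathcal Q|$.

It remains to find $\mathcal Q$. Common cherries are collapsed in linear time using a queue. There are $O(n)$ legs, and each meets $O(1)$ others in $\bar T_1$. Root $\bar T_2$ at an internal vertex, and call the least common ancestor of the ends of a leg its *top*. All tops are found in linear time [7].

Process the vertices $w$ of $\bar T_2$ from the bottom up. By concatenation, maintain a linked list of the surviving legs with an end below $w$, with one entry per end. For each surviving leg with top $w$, scan the list for a leg disjoint from it in $\bar T_1$. The scan ends within $O(1)$ entries. If it succeeds, record the conflict and discard every leg that uses one of its four leaves. Otherwise discard only the leg just considered.

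A leg is discarded no later than at its top, so all legs on the list pass through $w$, and each recorded pair is a conflict. When two paths meet, the lower top lies on both. A conflict with four unused leaves would therefore have been detected when the first of its legs was considered. So the recorded set is maximal. ∎

For each block length, all frames needed in a comparison are computed in $O(nk)$ operations. This proves the stated running times.

### 6.2 False quartets

A quartet $uv|xy$ of disjoint clades of $T$ is *false* if the paths $uv$ and $xy$ meet in $T$. It is *good* if these paths are disjoint and have at most $14$ edges each. For $T'\ne T$, the members of $\mathcal Q(T,T')$ are good and those of $\mathcal Q(T',T)$ are false.

A sequence of length $b$ divides the sites into *classes* according to their states.

**Lemma 6.2.** *Fix a division of the sites into classes, each of size at least $\nu$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on classes. Let $L,L'$ be independent random frames, and suppose that the law of $L$ is invariant under permutations of rows within classes. Then*
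$$\mathbb E\|L^\top(I-\Pi)L'\|_F^2\le2\,\mathbb E\,\omega(L,L')\le 2q^2/\nu.$$

*Proof.* Let $z,z'$ be columns of $L,L'$, and put $\Sigma=\mathbb E[(I-\Pi)zz^\top(I-\Pi)]$. This matrix is invariant under permutations within classes and annihilates every class indicator. Its blocks between distinct classes are therefore zero, as is its block on any singleton class.

On a class of size $N\ge2$, its block is a multiple of a projection of rank $N-1$. The trace of this block is at most $N\mathbb Ez_i^2$, for any $i$ in the class. Thus $\Sigma\preceq2\operatorname{diag}(\mathbb Ez_i^2)$, and
$$\mathbb E(z^\top(I-\Pi)z')^2\le2\sum_i\mathbb E z_i^2\,\mathbb E z_i'^2.$$
Summing over the columns gives the first inequality. For the second, $\mathbb E\|L_i\|^2\le q/\nu$ by symmetry, while $\sum_i\|L_i'\|^2\le q$. ∎

For a vertex $w$, put $\Pi_w=U_wU_w^\top$, and let $\nu_w$ be the size of the smallest nonempty class of $X_w$. Given $X_w$, sites in the same class are exchangeable. Lemma 6.2 therefore applies, conditionally on $X_w$, to any $L_u$ and any frame conditionally independent of it.

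Replacing one column at a time and using Hadamard's inequality, we get
$$|\det A-\det B|\le q\|A-B\|\qquad\text{for $q\times q$ matrices with }\|A\|,\|B\|\le1.\tag{1}$$

**Lemma 6.3.** *A false quartet has $\mathbb Eh\le0$ for every $b$.*

*Proof.* By symmetry, suppose that $T$ displays $ux|vy$. Let $w$ be a vertex on its middle path. For $i\in\{u,x\}$ and $j\in\{v,y\}$, the frames $L_i,L_j$ are independent given $X_w$, and
$$L_i^\top L_j=B_iB_j^\top+E_{ij},\qquad B_i=L_i^\top U_w,\quad E_{ij}=L_i^\top(I-\Pi_w)L_j.$$
Since $\det(B_uB_v^\top)\det(B_xB_y^\top)=\det(B_uB_y^\top)\det(B_xB_v^\top)$, inequality (1) gives
$$\Gamma\le\delta_{uv}\delta_{xy}-\delta_{uy}\delta_{xv}\le q\sum_{i,j}\|E_{ij}\|.$$
The sum has four terms. By Cauchy–Schwarz and Lemma 6.2,
$$\mathbb E(\max\{\Gamma,0\})^2\le 4q^2\sum_{i,j}\mathbb E\|E_{ij}\|_F^2\le8q^2\sum_{i,j}\mathbb E\,\omega_{ij}.\qquad∎$$

### 6.3 Ancestral estimates and good quartets

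We begin with some facts about the model. Put $\theta_{uv}=|\det\Theta_{uv}|$, which is multiplicative along paths. On an edge $e$ directed from $u$ to $v$, it equals $e^{-\lambda(e)}(\det D_u/\det D_v)^{1/2}$. Any path consists of at most two directed paths, so
$$\theta_{uv}\ge\eta^qe^{-g\ell}\quad\text{for a path $uv$ of $\ell$ edges}.\tag{2}$$

Also,
$$\theta_{uv}\le1-c\quad\text{for }u\neq v.\tag{3}$$
Indeed, $\theta_{uv}=1$ on an edge $e$ would make $\Theta_{uv}$ orthogonal and nonnegative. Then $M_e$ would be a permutation matrix, contrary to $\lambda(e)\ge f$. The admissible pairs $(\pi_u,M_e)$ form a compact set, so (3) follows.

Let $\hat F_{uv}$ be the matrix of empirical joint frequencies in a block. The matrix $U_u^\top U_v$ is obtained from $\hat F_{uv}$ by the formula that gives $\Theta_{uv}$ from $F_{uv}$. This formula is Lipschitz where the marginals are at least $\eta/2$, and its values have norm at most $1$. Hence
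$$\|U_u^\top U_v-\Theta_{uv}\|\le C\|\hat F_{uv}-F_{uv}\|_F.\tag{4}$$
A variance computation and Chebyshev's inequality give
$$\mathbb E\|\hat F_{uv}-F_{uv}\|_F^2\le1/b,\qquad \mathbb E(1/\nu_v)\le C/b.\tag{5}$$

For a vertex $v$ in a clade of $T$, we measure the quality of $L_v$ by
$$\alpha_v=\sigma_{\min}(L_v^\top U_v)\in[0,1].$$
If $v$ has children $v_1,v_2$, define for $j=1,2$
$$a_j=\sigma_{\min}(L_{v_j}^\top U_v),\qquad \sigma_j=\sigma_{\min}(\Theta_{v_jv}),\qquad \xi_v=\|L_{v_1}^\top(I-\Pi_v)L_{v_2}\|,$$
$$\zeta_j=\|U_{v_j}^\top U_v-\Theta_{v_jv}\|+\|L_{v_j}^\top(I-\Pi_{v_j})U_v\|.$$

**Lemma 6.4.** *We have*
$$a_j\ge\sigma_j\alpha_{v_j}-\zeta_j,\qquad \alpha_v\ge\frac{a_1+a_2}{\sqrt{2+2a_1a_2}}-\sqrt{2\xi_v}.$$

*Proof.* The first inequality follows from
$$L_{v_j}^\top U_v=(L_{v_j}^\top U_{v_j})(U_{v_j}^\top U_v)+L_{v_j}^\top(I-\Pi_{v_j})U_v.$$

For the second, set $A_1=L_{v_1}^\top U_v$ and $A_2=O^\top L_{v_2}^\top U_v$. Then $\sigma_{\min}(A_j)=a_j$ and $\|K-A_1A_2^\top\|=\xi_v$. Since $K$ is positive semidefinite, its eigenvalues are at least $t_0=\max\{0,a_1a_2-\xi_v\}$. Moreover,
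$$(A_1+A_2)(A_1+A_2)^\top\succeq(a_1^2+a_2^2-2\xi_v)I+2K.$$
As $L_v^\top U_v=(2I+2K)^{-1/2}(A_1+A_2)$, it follows that
$$\alpha_v^2\ge\min_{t\ge t_0}\frac{a_1^2+a_2^2-2\xi_v+2t}{2+2t}.$$
The fraction is nondecreasing in $t$, because $a_1^2+a_2^2\le2$. At $t_0$ it is at least $(a_1+a_2)^2/(2+2a_1a_2)-2\xi_v$. Taking square roots finishes the proof. ∎

For a quartet $uv|xy$ of disjoint clades of $T$, put $\gamma=\mathbb E[\alpha_u\alpha_v\alpha_x\alpha_y]$.

**Lemma 6.5.**

*(i) If the model is mixing and short and $b\ge C$, then $\gamma\ge c$, whatever the sizes of the clades.*

*(ii) In general, if each clade has at most $n_0$ leaves and $b\ge Cn_0^{9g}$, then $\gamma\ge cn_0^{-8g}$.*

*Proof.* (i) Put $\mu=\sqrt2\sigma-1>0$, and let $0<\tau\le\sqrt\eta/2$ be a constant chosen below. Let $\hat\pi_v$ be the row vector of state frequencies in $X_v$. Call $X_v$ *typical* if
$$\|(\hat\pi_v-\pi_v)D_v^{-1/2}\|\le\tau.$$
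In a typical sequence every state occurs at least $\eta b/2$ times. Below, $o(1)$ refers to $b\to\infty$ with $\tau$ fixed, uniformly over models, vertices and typical sequences.

Condition on a typical $X_v$, and let $w$ be a child of $v$. The matrix $\hat F_{vw}$ has mean $\operatorname{diag}(\hat\pi_v)D_v^{-1}F_{vw}$, which is within $C\tau$ of $F_{vw}$. Its total variance is at most $1/b$. The vector $(\hat\pi_w-\pi_w)D_w^{-1/2}$ has mean
$$(\hat\pi_v-\pi_v)D_v^{-1/2}\,\Theta_{vw}.$$
The first factor is orthogonal to $\sqrt{\pi_v}$, so mixing bounds the norm of this mean by $(1-\eta)\tau$. By Chebyshev's inequality, $X_w$ is typical with conditional probability $1-o(1)$.

Apply Lemma 6.2 to $\xi_v$ given $X_v$, and to the second term of $\zeta_j$ given both $X_v$ and $X_{v_j}$. Together with (4), this yields
$$\mathbb E[\sqrt{2\xi_v}\mid X_v]=o(1),\qquad\mathbb E[\zeta_j\mid X_v]\le C\tau+o(1).\tag{6}$$

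We prove by induction from the leaves that $\mathbb E[\alpha_v\mid X_v]\ge\mu$ for every typical $X_v$. At a leaf, $\alpha_v=1$. At an internal vertex, put $m_j=\mathbb E[a_j\mid X_v]$. The Markov property, the induction hypothesis, Lemma 6.4 and (6) give $m_j\ge\sigma\mu-C\tau-o(1)$. Choose $\tau$ small and then $b$ large, so that
$$m_j\ge\sigma\mu-\mu^2/12,\qquad \mathbb E[\sqrt{2\xi_v}\mid X_v]\le\mu^2/12.$$
These choices do not depend on the vertex.

For $a_1,a_2\in[0,1]$ we have
$$\frac{a_1+a_2}{\sqrt{1+a_1a_2}}\ge(a_1+a_2)\Big(1-\frac{a_1a_2}2\Big)\ge a_1+a_2-a_1a_2.$$
The last expression is nondecreasing and $1$-Lipschitz in each variable. The variables $a_1,a_2$ are independent given $X_v$. Therefore
$$\mathbb E[\alpha_v\mid X_v]\ge\frac{m_1+m_2-m_1m_2}{\sqrt2}-\frac{\mu^2}{12}\ge\frac{2\sigma\mu-\sigma^2\mu^2}{\sqrt2}-\frac{\mu^2}4\ge\mu+\mu^2\Big(1-\frac1{\sqrt2}-\frac14\Big)\ge\mu.$$
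This completes the induction.

For large $b$, the sequences at all four roots are typical with probability at least $1/2$. Given these sequences, the four qualities are independent, and each depends on the conditioning only through its own root. Hence $\gamma\ge\mu^4/2$.

(ii) Since $a_1a_2\le1$, Lemma 6.4 gives
$$\alpha_v\ge\tfrac12(\sigma_1\alpha_{v_1}+\sigma_2\alpha_{v_2})-\chi_v,\qquad \chi_v=\sqrt{2\xi_v}+\tfrac12(\zeta_1+\zeta_2).$$
At a leaf, $\alpha_v=1-\chi_v$, where $\chi_v$ indicates that some state is missing. By Lemma 6.2, (4) and (5), $\mathbb E\chi_v\le Cb^{-1/4}$ at every vertex.

Descend from the root $u$ of a clade by fair coin tosses, and let $J$ be the depth of the leaf reached. The entropy of that leaf is $\mathbb EJ$ bits, so $\mathbb EJ\le\log_2n_0$. On each edge $\sigma_{\min}(\Theta)\ge|\det\Theta|$. By (2), the product of the smallest singular values along the descent is therefore at least $\eta^qe^{-gJ}$. Unrolling the recursion and using Jensen's inequality gives
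$$\alpha_u\ge\eta^qn_0^{-2g}-Z_u,\qquad Z_u=\sum_v2^{-\operatorname{depth}(v)}\chi_v.$$
The weights in $Z_u$ sum to $1+\mathbb EJ$. Hence
$$\mathbb EZ_u\le C(1+\log_2n_0)b^{-1/4}\le\eta^qn_0^{-2g}/16$$
when $b\ge Cn_0^{9g}$ with $C$ large. By Markov's inequality, all four qualities are at least $\eta^qn_0^{-2g}/2$ with probability at least $1/2$. ∎

**Lemma 6.6.** *A good quartet has $\mathbb Eh\ge c\gamma^{2q}-C/b$ for every $b$.*

*Proof.* For each of the four clades $i$, put $A_i=L_i^\top U_i$. For two distinct clades $i,j$,
$$L_i^\top L_j=A_i(U_i^\top U_j)A_j^\top+L_i^\top(I-\Pi_i)L_j+(\Pi_iL_i)^\top(I-\Pi_j)L_j.$$
Apply Lemma 6.2 to the second term given $X_i$, and to the transpose of the third given $X_j$. With (1), (4) and (5), we obtain
$$\mathbb E(\delta_{ij}-\delta^0_{ij})^2\le C/b,\qquad\text{where }\delta_{ij}^0=|\det A_i|\,\theta_{ij}\,|\det A_j|.$$

Let $\Gamma^0$ be the margin computed from the $\delta^0_{ij}$, and let $ww'$ be the middle path of the quartet. By (2), (3) and the bound on the lengths of the legs,
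$$\Gamma^0=\theta_{uv}\theta_{xy}(1-\theta_{ww'}^2)\prod_i|\det A_i|\ \ge\ c(\alpha_u\alpha_v\alpha_x\alpha_y)^q.$$
Also $(\max\{\Gamma,0\})^2\ge\frac12(\Gamma^0)^2-(\Gamma-\Gamma^0)^2$, and $\mathbb E(\Gamma-\Gamma^0)^2\le C/b$. Finally, $\mathbb E\,\omega_{ij}\le C/b$ by Lemma 6.2 and (5). Jensen's inequality completes the proof. ∎

### 6.4 Concentration

The paths of different quartets may overlap heavily in $T$. Mixing nevertheless makes their average concentrate. We use the random-map construction of Propp and Wilson [14] and McDiarmid's inequality [9]. The latter states that if a function $Y$ of independent variables changes by at most $c_j$ when variable $j$ changes, then
$$\Pr[Y-\mathbb EY\ge t]\le\exp\Big(-2t^2\Big/\sum_jc_j^2\Big).$$

In a mixing model, subtracting the top singular component from $\Theta_{uv}$ shows that a path $uv$ of $\ell$ edges satisfies
$$\Big|\frac{F_{uv}(s,s')}{\pi_u(s)\pi_v(s')}-1\Big|\le\frac{(1-\eta)^\ell}\eta\quad\text{for all states }s,s'.\tag{7}$$

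**Lemma 6.7.** *Suppose that the model is mixing. Let $\mathcal Q$ be a fixed nonempty set of quartets formed from $4|\mathcal Q|$ disjoint clades of $T$. There is $p_0\geq1$, depending only on $q,\eta$, such that for every block length $b$ and every $0<\tau\le1$,*
$$\Pr\big[|\bar h_b(\mathcal Q)-\mathbb E\bar h_b(\mathcal Q)|\ge\tau\big]\le2\exp\big(-c(\tau/b)^{p_0}k|\mathcal Q|\big).$$

*Proof.* Reroot the process at a vertex outside all the clades; it remains a Markov process on the tree. Generate it from the root sequence and from independent random maps of the state space, one for each edge and site. The values of a map at different states are independent, and each has the appropriate transition law.

Two trajectories under these maps move independently until they meet. Choose $\ell_0$ so that the right side of (7) is at most $1/2$ at $\ell=\ell_0$. From any two states, the trajectories then meet within $\ell_0$ edges with probability at least $\sum_s(\pi_v(s)/2)^2\ge1/(4q)$, where $v$ is the end of those edges.

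The composition of the maps along $R$ consecutive edges is thus nonconstant at some site of a block with probability at most $bq(1-1/(4q))^{\lfloor R/\ell_0\rfloor}$. Choose $R=O(\log(2b/\tau))$ to make this at most $\tau/(8H)$.

Fix a block. Call a clade *settled* if its root has depth less than $R$, or if the composition along the $R$ edges above its root is constant at every site of the block. For a quartet, set $h^+=h^-=h$ if all four clades are settled. Otherwise set $h^+=1$ and $h^-=1-H$. Then
$$h^-\le h\le h^+,\qquad\mathbb E(h^+-h^-)\le\tau/2.$$

Within each block, group the randomness into independent variables: one for the interior of each clade, one for each remaining edge, and one for the root sequence. Each $h^\pm$ depends on at most $4R+5$ of these variables. Each variable affects at most $3\cdot2^R$ quartets.

For the sum of $h^\pm$ over $\mathcal Q$ and over $G=\lfloor k/b\rfloor$ blocks, we therefore have
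$$\sum_jc_j^2\le 3H^22^R(4R+5)\,G|\mathcal Q|.$$
Apply McDiarmid's inequality with $t=\tau G|\mathcal Q|/2$ to the upper tail for $h^+$ and the lower tail for $h^-$. The result follows, since $G\ge k/(2b)$ and $2^R(4R+5)\le(2b/\tau)^{O(1)}$. ∎

### 6.5 Comparing two trees

Division by $b$ in Definition 6 lets us disregard large blocks without knowing the right block length.

**Lemma 6.8.** *Let $b_0$ be a block length, let $0<\beta\le1$, and put $\rho=\beta/(2b_0)$. Then $T_1$ beats $T_2$ whenever*
$$\bar h_{b_0}(\mathcal Q(T_1,T_2))>\beta/2\quad\text{and}\quad \bar h_b(\mathcal Q(T_2,T_1))\le\rho\ \text{ for all block lengths }b\le1/\rho.$$

*Proof.* The first condition gives $\operatorname{supp}(T_1,T_2)>\rho$. The second, together with $h\le1$ for the larger block lengths, gives $\operatorname{supp}(T_2,T_1)\le\rho$. ∎

**Theorem 6.1.** *Suppose that $(T,M)\in GM_{f,g,\eta}$ is mixing. Let $T'\ne T$ and $d=d(T,T')$. If $k\ge C(n/d)^p$, then*
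$$\Pr[T\text{ does not beat }T']\le\exp\big(-ckd\,(d/n)^p\big).$$
*Here $p$ depends only on $q,g,\eta$. If the model is short, we may take $p=0$.*

*Proof.* We first find a power of two $b_0$ and a number $\beta\le1$ with $\mathbb E\bar h_{b_0}(\mathcal Q(T,T'))\ge\beta$.

In the short case, Lemmas 6.5(i) and 6.6 give constants $b_0$ and $\beta$.

In general, the clades are disjoint and there are at least $d/16$ quartets. So at least half of the quartets have no clade with more than $n_0=32n/d$ leaves. Apply Lemmas 6.5(ii) and 6.6 to these quartets, and use $\mathbb Eh\ge-C/b$ for the others. We may take $b_0$ to be the least power of two above $Cn_0^{16qg}$, and $\beta=cn_0^{-16qg}$. Then $\rho=\beta/(2b_0)\ge c(d/n)^{32qg}$.

By Lemma 6.3, $\mathbb E\bar h_b(\mathcal Q(T',T))\le0$ for all $b$. The conditions of Lemma 6.8 thus hold unless one of at most $2+\log_2(1/\rho)$ averages deviates from its mean by at least $\rho$. All these averages have $b\le1/\rho$. By Lemmas 6.1 and 6.7, the probability of failure is at most
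$$2\big(2+\log_2(1/\rho)\big)\exp(-c\rho^{2p_0}kd).$$
If $k\ge C\rho^{-2p_0-1}$, then $k\ge b_0$, and the prefactor is absorbed by decreasing $c$. Take $p=32qg(2p_0+1)$ in general, and $p=0$ when $\rho$ is constant. ∎

*Proof of Theorem 3.1.* Consider (a) and (b), with $p$ as in Theorem 6.1. If $k\ge C\kappa_p$ with $C$ large, that theorem applies to every false candidate. Moreover, whenever $N_r\ge1$,
$$ckr(r/n)^p\ge r+\log(N_r/\varepsilon).$$
Summing over the candidates according to their distance $r$ from $T$ bounds the probability of failure by $\sum_{r\ge1}\varepsilon e^{-r}<\varepsilon$.

For (c), use Lemmas 6.5(ii) and 6.6 with $n_0=n$. They give a power of two $b_0\le Cn^{16qg}$ and $\beta=cn^{-16qg}$ such that every good quartet has $\mathbb Eh\ge\beta$ at block length $b_0$. Put $\rho=\beta/(2b_0)\ge cn^{-32qg}$.

For a single quartet and a block length $b\le1/\rho$, the values of $h$ in different blocks are independent. By McDiarmid's inequality, their average deviates from its mean by at least $\rho$ with probability at most $2\exp(-\rho^3k/H^2)$.

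The tree $T$ has fewer than $4n$ clades, and hence at most $(4n)^4$ quartets of clades. If $k\ge Cn^{97qg}\log(1/\varepsilon)$, a union bound excludes all these deviations with probability at least $1-\varepsilon$. On that event, Lemmas 6.3 and 6.8 show that $T$ beats every other binary tree. ∎

*Proof of Theorem 3.2.* Under a tree $T$, an assignment $(s_v)$ of states to all vertices has probability $q^{-1}\prod_{uv\in E(T)}M(s_u,s_v)$. Suppose that $d(T,T')\le r$. By (F1), the probability of any assignment under $T$ is at least $a^{6r}$ times its probability under $T'$.

Summing over the internal states and multiplying over sites, we get $\Pr_T[A]\ge a^{6kr}\Pr_{T'}[A]$ for every event $A$. This remains true for randomized methods. Hence
$$\varepsilon\ \ge\sum_{T'\in\mathcal T:\ 1\le d(T,T')\le r}\Pr\nolimits_T[\text{the output is }T']\ \ge\ N_ra^{6kr}(1-\varepsilon).$$
For $N_r\ge1$ and $\varepsilon\le1/4$, we have $N_r(1-\varepsilon)/\varepsilon\ge\sqrt{N_r/\varepsilon}$. It follows that $k\ge1$ and that $r^{-1}\log(N_r/\varepsilon)\le12k\log(1/a)$. ∎

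### 6.6 Lists that omit the true tree

**Lemma 6.9.** *Suppose that the model is mixing and short, and that $k\ge C$. If $T_1\ne T_2$ and $d=d(T_1,T_2)\ge C\,d(T,T_1)$, then $T_1$ beats $T_2$ with probability at least $1-e^{-ckd}$.*

*Proof.* By Lemmas 6.5(i) and 6.6, there are constants $b_0,\beta$ such that every good quartet has $\mathbb Eh\ge\beta$ at block length $b_0$. Put $\rho=\beta/(2b_0)$, and choose a constant $R\ge14$ with
$$H\rho^{-1}(1-\eta)^R/\eta\le\rho/4.$$

Let $t=d(T,T_1)$, and identify the vertices of $T$ and $T_1$ as in (F1). Mark the endpoints, at most $12t$ in number, of the edges of $T_1$ absent from $T$. An unmarked vertex has the same neighbors in both trees.

Call a member of $\mathcal Q(T_1,T_2)$ or $\mathcal Q(T_2,T_1)$ *clean* if, in $T_1$, no marked vertex lies in one of its clades or within distance $R$ of one of their roots. Each family has at most $12t(1+3\cdot2^R)$ unclean members. By Lemma 6.1, taking $C$ large makes these a fraction at most $\rho/(4H)$ of the family. Discarding them changes each $\bar h_b$ by at most $\rho/4$.

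The clades of a clean quartet are clades of $T$, with the same shapes. Paths of at most $R$ edges from their roots are the same in $T$ and $T_1$. In particular, the clean members of $\mathcal Q(T_1,T_2)$ are good.

Now let $uv|xy$ be a clean member of $\mathcal Q(T_2,T_1)$, and let $b\le1/\rho$. We claim that $\mathbb Eh\le\rho/4$. If both paths $uv$ and $xy$ have at most $R$ edges in $T$, they meet there, as they do in $T_1$. Lemma 6.3 then applies.

Otherwise, say that $uv$ has more than $R$ edges in $T$. By (7), the law of $(X_u,X_v)$ is within total variation distance $b(1-\eta)^R/\eta$ of the product of its marginals. By the Markov property, so is the law of $(L_u,L_v)$.

Under the product law, apply Lemma 6.2 with a single class. Then $\Pi$ has rank one, so $\det(L_u^\top\Pi L_v)=0$, and (1) gives $\mathbb E\delta_{uv}^2\le2q^2\mathbb E\,\omega_{uv}$. But $h\le\delta_{uv}^2-8q^2\omega_{uv}$, and the right side lies in $[1-H,1]$. Under the true law, therefore,
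$$\mathbb Eh\le Hb(1-\eta)^R/\eta\le\rho/4,$$
as claimed.

Apply Lemma 6.7, with $\tau=\rho/4$, to the clean members of each family and to the boundedly many block lengths $b\le1/\rho$. Except with probability $Ce^{-ckd}$, the conditions of Lemma 6.8 hold. The prefactor is absorbed when $k$ is large. ∎

*Proof of Theorem 4.1.* Let $T_1$ be a member of $\mathcal T$ closest to $T$, and put
$$r=C\big(d(T,T_1)+k^{-1}\log(m/\varepsilon)\big).$$
By Lemma 6.9 and a union bound, with probability at least $1-\varepsilon$ the tree $T_1$ beats every $T_2\in\mathcal T$ with $d(T_1,T_2)\ge r$. On this event, Lemma 6.1 gives $\Delta(\hat T)\le\Delta(T_1)\le Cr$.

Suppose that $\hat T\ne T_1$. If $T_1$ does not beat $\hat T$, then $d(T_1,\hat T)<r$. If it does, then $\hat T$ does not beat $T_1$, and
$$d(T_1,\hat T)\le16|\mathcal Q(\hat T,T_1)|\le16\Delta(\hat T)\le Cr.$$
The triangle inequality completes the proof. ∎
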